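# Caps of the Reachable Set and the Sensitivity of the Minimum Cost on the Space of Boundaries

Claude

*Autonomous unpublished manuscript*

Consider a control system of dimension $n\ge2$, linear in the state, whose reachable set $K$ has interior points and whose two-point value function is Lipschitz continuous. On boundaries which join two fixed times, lie in a fixed cube and have terminal density below a fixed bound, the minimum cost is shown to have modulus of continuity $C\omega(\sqrt\epsilon)$. Here $\omega(V)$ is the greatest diameter of a cap of $K$ of volume at most $V$. For every convex body $K$ there are problems attaining this modulus. The estimate extends to smooth, fully actuated, control-affine systems with controls in a ball.

## 1. Introduction

In [1] Lewis obtained optimality conditions of dynamic programming type from a hyperplane supporting a convex function $q$. This function is defined on part of Young's normed space of boundaries [2], and $q(\rho)$ is the least cost of a flow of trajectories with boundary $\rho$. Lewis assumes that the cost $\eta$ of joining two points is Lipschitz continuous on its domain, and asserts that $q$ inherits this property. We ask how much continuity $q$ really inherits.

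Without a restriction on the boundaries it need inherit none (Proposition 2.2). We therefore consider boundaries which carry a probability measure at time $0$ to one of bounded density at time $1$, both in a fixed cube of $\mathbb R^n$, $n\ge2$. Suppose that the system is linear in the state, so that its reachable sets are translates of one convex set $K$, and that $K$ has interior points. Under Lewis's hypothesis we prove that
$$|q(\rho)-q(\rho')|\le C\,\omega(|\rho-\rho'|^{1/2}),$$
with $\omega$ as above (Theorem 4.8). The sets of admissible couplings obey the same estimate.

For couplings the estimate is best possible for every such system. For $q$ it is best possible for the system $\dot x\in K$, whatever the convex body $K$ (Theorem 5.1). Controllable time-invariant systems with one bounded input have Hölder exponent $1/(n(n+1))$. A class of fully actuated nonlinear systems has exponent $1/(2n+2)$, with no Lipschitz hypothesis on $\eta$ (Section 6).

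The closest earlier work concerns optimal transport with the constraint $y-x\in tK$. Bertrand, Pratelli and Puel [3] and Louet, Pratelli and Zeisler [4] proved that the total cost is continuous in $t$ for fixed marginals, one of them absolutely continuous. These theorems give no modulus. For Lorentzian costs, qualitative stability of optimal couplings is studied in [5]. Kell and Suhr [6] obtain dual solutions under strict feasibility and connectedness, and show that there may be none in general. Here the marginals vary, and neither strict feasibility nor connectedness is assumed.

The main new step is an inequality for translates of an arbitrary convex body (Lemma 3.4). It is a quantitative form of the volume contraction argument by which Gigli [7] and Cavalletti and Huesmann [8] prove the existence of optimal maps. We combine it with a layering of augmenting paths, an idea taken from Hopcroft and Karp [9].

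## 2. Problem Formulation and Earlier Results

Consider the system and cost
$$\dot x=f(x,t,u),\quad u\in\Omega,\qquad \int l(x,t,u)\,dt,\tag{2.1}$$
with $f,l$ continuous, $\Omega$ compact and relaxed controls admitted, as in [1]. For points $a,b\in\mathbb R^{n+1}$ let $\eta(a,b)$ be the least cost of a trajectory from $a$ to $b$. Hypothesis 3.8 of [1] is that $\eta$ is Lipschitz continuous where it is defined.

A *finite boundary* $\{\beta_1-\beta_0\}$ is a difference of two positive measures of equal mass on $\mathbb R^{n+1}$. Its norm $|\cdot|$ is the Kantorovich–Rubinstein distance $W(\beta_0,\beta_1)$. An admissible flow with this boundary is a mixture of trajectories whose initial and final points have distributions $\beta_0$ and $\beta_1$ (see [1, Sect. 3] and [10]). In [1] the least cost $q$ of such a flow is considered on the boundaries of mass at most $2$.

**Proposition 2.2.** *If $q$ is continuous on these boundaries, then $\eta(a,c)=\eta(a,b)+\eta(b,c)$ whenever $b$ is reachable from $a$ and $c$ from $b$.*

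*Proof.* We may suppose the points distinct. Let $b_\epsilon$ precede $b$ by time $\epsilon$ on an optimal trajectory from $a$, and put $\rho_\epsilon=\{\delta_{b_\epsilon}+\delta_c-\delta_a-\delta_b\}$. No trajectory runs from $b$ to $b_\epsilon$. Hence $q(\rho_\epsilon)=\eta(a,b_\epsilon)+\eta(b,c)$, which tends to $\eta(a,b)+\eta(b,c)$. But $\rho_\epsilon\to\{\delta_c-\delta_a\}$. ∎

For $\dot x=u$, $|u|\le1$, $l=|u|$, the function $\eta$ is the distance between the two states. It is Lipschitz and is not additive, so the assertion preceding Definition 3.9 of [1] is false. This does not itself refute the final theorems of [1], which concern one initial point. For such problems Lipschitz verification functions were later obtained under calmness [11].

From now on $n\ge2$ and the initial and final times are $0$ and $1$. Let $R(x)$ be the set reachable from $x$, let $R=\{(x,y):y\in R(x)\}$, and write $\eta(x,y)$ for the least cost, with $\eta=+\infty$ off $R$.

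Fix a compact cube $Q\subset\mathbb R^n$. For probability measures $\beta_0,\beta_1$ on $Q$, placed at times $0$ and $1$, put $\rho=\{\beta_1-\beta_0\}$. Let $\Pi(\rho)$ be the set of measures $\pi$ on $R$ whose marginals $\pi_0,\pi_1$ are $\beta_0,\beta_1$. Denote by $\Sigma(Q)$ the set of such $\rho$ with $\Pi(\rho)\neq\emptyset$, and by $\Sigma(Q,\kappa)$ the subset on which $\beta_1$ has density at most $\kappa$. Both sets are compact. On $\Sigma(Q)$,
$$q(\rho)=\min\Big\{\int\eta\,d\pi:\pi\in\Pi(\rho)\Big\},\tag{2.3}$$
$$|\rho-\rho'|\le W(\beta_0,\beta_0')+W(\beta_1,\beta_1')\le C|\rho-\rho'|.\tag{2.4}$$
The last inequality follows by testing with $(1-t)\psi_0(x)+t\psi_1(x)$.

Let $K$ be a convex body, that is, a compact convex set with interior points. Put
$$Z(x,y)=\{z:\ y\in z+K\subset R(x)\}.$$
Our upper estimates use only (2.3), (2.4) and the following properties.

**Hypothesis 2.5.** *The set $R$ is closed, and $\eta$ is bounded and lower semicontinuous on $R$. There is a constant $C$ such that, for all $(x,y)\in R$:*

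(a) *for some $z\in Z(x,y)$ we have $\eta(x,w)\le\eta(x,y)+C|w-y|^{1/2}$ for all $w\in z+K$;*

(b) *$\eta(x,y)-\eta(x',y)\le C\operatorname{diam}(Z(x,y)\cup Z(x',y))$ whenever $(x',y)\in R$;*

(c) *for each $x'$ there is $y'\in R(x')$ with $|y'-y|\le C|x'-x|$ and $\eta(x',y')\le\eta(x,y)+C|x'-x|$.*

The first example is a system linear in the state,
$$\dot x=A(t)x+b(t,u),\qquad R(x)=\Phi x+K,\qquad \operatorname{int}K\ne\emptyset,\tag{2.6}$$
where $\Phi$ is the transition matrix. Here $Z(x,y)=\{\Phi x\}$. Any Lipschitz function $\eta$ on $R$ satisfies Hypothesis 2.5, after a truncation which leaves it unchanged for $y\in Q$. In (c) take $y'=y+\Phi(x'-x)$.

Below, $c$ and $C$ are positive constants depending only on $K,Q,\kappa$ and the bounds in Hypothesis 2.5. The mass of a measure is denoted by $\|\cdot\|$, and $B(x,r)$ is a closed ball.

## 3. An Inequality for Translates of a Convex Body

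A *cap* is a nonempty intersection of $K$ with a closed half-space. Define
$$\omega(V)=\sup\{\operatorname{diam}\Gamma:\ \Gamma\text{ a cap of }K,\ \operatorname{vol}\Gamma\le V\}.\tag{3.1}$$
By compactness, $\omega(0+)=0$ exactly when $K$ is strictly convex. For a ball, $\omega(V)$ is of order $V^{1/(n+1)}$ as $V\to0$.

The *Macbeath region* of $v\in K$ is $M(v)=\{\xi:v\pm\xi\in K\}$. A cap containing $v$ contains half of $v+M(v)$. Conversely, some cap containing $v$ has volume at most $C(n)\operatorname{vol}M(v)$ (Bárány and Larman [12]). Hence
$$\operatorname{diam}M(v)\le2\omega(C\operatorname{vol}M(v)).\tag{3.2}$$

Appendix I contains the proof of the next lemma.

**Lemma 3.3.** *$\omega(\lambda V)\le C\lambda^{1/(n+1)}\omega(V)$ for $V>0$ and $\lambda\ge1$. In particular $\omega(V)\ge cV^{1/(n+1)}$ for $V\le1$.*

Let $E_0\subset E_1\subset\dots\subset E_J$ be closed subsets of $\mathbb R^n$. For $1\le j\le J$ and $y\in Q\cap(E_j+K)\setminus(E_{j-1}+K)$ put
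$$D_j(y)=\operatorname{diam}\{x\in E_j:y\in x+K\},$$
and put $D_j=0$ elsewhere. Thus $D_j(y)$ measures the spread of the translates which cover $y$ at the stage when it is first covered. The constants below do not depend on the sets $E_j$ or on their number.

**Lemma 3.4.** *For $m>0$ and $0<\tau\le1/4$,*
$$\sum_j\min\big(m,\ \operatorname{vol}\{D_j>C\omega(m/\tau^n)\}\big)\le C\tau .$$

*Proof.* Adjoin $E_{-1}=\emptyset$ and $E_{J+1}=\mathbb R^n$. Fix $j$ and put $U=Q\setminus(E_{j-1}+K)$. For $\sigma$-compact $E$ define
$$Y(E)=U\cap(E+K),\qquad P(E)=(U-\tau K)\cap(E+(1-\tau)K),$$
$$\Delta(E)=\operatorname{vol}P(E)-(1-\tau)^n\operatorname{vol}Y(E),\qquad \Delta_j=\Delta(E_j).$$

(i) *The total excess is small.* As $j$ varies, the sets $Y(E_j)$ partition $Q$. The sets $P(E_j)$ are disjoint, because $U-\tau K$ misses $E_{j-1}+(1-\tau)K$. Therefore
$$\sum_j\Delta_j\le\operatorname{vol}(Q-\tau K)-(1-\tau)^n\operatorname{vol}Q\le C\tau.\tag{3.5}$$

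(ii) *The excess is monotone.* The homothety $H_x(y)=y-\tau(y-x)$ maps $Y(\{x\})$ into $P(\{x\})$. By convexity,
$$y\in x+K\ \text{ and }\ H_x(y)\in x'+(1-\tau)K\quad\Longrightarrow\quad y\in x'+K.\tag{3.6}$$

Let $S\subset Y(E)$ be a Borel set and let $(x_i)$ be dense in $E$. The part of $S$ not covered by the sets $x_i+K$ misses $E+\operatorname{int}K$. None of its points is then a density point of it, so it is null. Send every other $y\in S$ to $H_{x_i}(y)$, where $i$ is least with $y\in x_i+K$. By (3.6) this map is injective, so its image has volume $(1-\tau)^n\operatorname{vol}S$. We call this image the *contraction of $S$ towards $E$*.

If $E'\subset E$, then by (3.6) the contraction of $Y(E)\setminus Y(E')$ lies in $P(E)\setminus P(E')$. Hence $0\le\Delta(E')\le\Delta(E)$.

(iii) *Collisions produce excess.* Say that distinct $x_1,x_2\in E_j$ *collide* if $H_{x_2}(y)\in x_1+(1-\tau)K$ for some $y\in Y(\{x_2\})$. We claim that
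$$\Delta_j<m\ \text{ and }\ x_1,x_2\text{ collide}\quad\Longrightarrow\quad|x_1-x_2|<a:=C_1\omega(m/\tau^n).\tag{3.7}$$

Write $H_i=H_{x_i}$, $Y_i=Y(\{x_i\})$, $v_2=y-x_2$ and $H_2(y)=x_1+(1-\tau)v_1$. Then $v_1,v_2\in K$ and $x_2-x_1=(1-\tau)(v_1-v_2)$. Put $v=(v_1+v_2)/2$ and
$$T=y-\tau\big(v+\tfrac12M(v)\big),\qquad G=P(\{x_1\})\cap H_1(x_2+K).$$
Clearly $T\subset U-\tau K$. For $z=y-\tau(v+\xi)\in T$ we have
$$z-x_1=(1-2\tau)v_1+\tau(v-\xi)\in(1-\tau)K,$$
$$H_1^{-1}(z)-x_2=(1-\tau)v_2+\tau\Big(v+\frac{\tau(v-v_1)-\xi}{1-\tau}\Big)\in K.$$
The last inclusion uses $v-v_1\in M(v)$ and $\tau+\frac12\le1-\tau$. Thus $T\subset G$.

The set $I=H_2(Y_2)\cup H_1(Y_1\setminus Y_2)$ lies in $P(\{x_1,x_2\})$ and has volume $(1-\tau)^n\operatorname{vol}(Y_1\cup Y_2)$. Its second part misses $G$. If $y'\in Y_2$ and $H_2(y')\in G$, then $y'\in Y_1$ by (3.6), and so $H_1(y')\in G$. Now $H_2=H_1+d$ with $d=\tau(x_2-x_1)$. It follows that $G\cap I\subset G+d$, and by (ii)
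$$\Delta_j\ge\operatorname{vol}(G\setminus(G+d)).$$

Send $z\in T$ to $z-kd$, where $k$ is the largest integer with $z-kd\in G$. This is a piecewise translation of $T$ into $G\setminus(G+d)$. Its multiplicity is at most $1+\operatorname{diam}T/|d|\le2\lambda$, where $\lambda=\operatorname{diam}M(v)/|x_1-x_2|\ge1$. Consequently
$$m>\Delta_j\ge(\tau/2)^n\operatorname{vol}M(v)/(2\lambda).$$
By (3.2) and Lemma 3.3,
$$\lambda|x_1-x_2|\le2\omega(C\lambda m/\tau^n)\le C\lambda\,\omega(m/\tau^n).$$
This proves (3.7).

(iv) *Without collisions, double covering produces excess.* Suppose $\Delta_j<m$. Choose a coordinate at random, and cut $E_j$ into consecutive half-open strips $E^k$ of width $a$ in that coordinate. Mark the indices $k$ independently with probability $\frac12$. Retain a strip if it is marked and its two neighbours are not.

By (3.7), the contractions of the sets $Y(E^k)$ towards the retained $E^k$ are disjoint. Apply (ii) to the union of the retained strips. This shows that $\Delta_j$ is at least $(1-\tau)^n$ times the volume of the set of points lying in two retained $Y(E^k)$. A point with $D_j(y)>2\sqrt n\,a$ lies in this set with probability at least $1/(64n)$.

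Whether or not $\Delta_j<m$, we have thus shown that
$$\Delta_j\ge c\min\big(m,\operatorname{vol}\{D_j>2\sqrt n\,a\}\big).$$
Now use (3.5). ∎

**Corollary 3.8.** *Let the measures $\nu_j$ have density at most $\kappa$, with $\|\nu_j\|\le m$ and $\sum_j\|\nu_j\|\le\epsilon\le1$. Then*
$$\sum_j\int D_j\,d\nu_j\le C\epsilon^{1/(n+1)}\omega(m).$$

*Proof.* Lemmas 3.3 and 3.4 give
$$\sum_j\nu_j\{D_j>s\omega(m)\}\le\min(\epsilon,Cs^{-(n+1)/n})$$
for large $s$, and for the remaining $s>0$ this is trivial. Integrate in $s$. ∎

## 4. The Sensitivity Estimate

Hypothesis 2.5 is in force throughout this section. Adding a constant, we suppose that $\eta\ge0$. A *partial coupling* for $\rho$ is a measure $\pi$ on $R$ with $\pi_0\le\beta_0$ and $\pi_1\le\beta_1$. We first bound the cost of completing one.

**Lemma 4.1.** *If $\rho\in\Sigma(Q,\kappa)$ and $\pi$ is a partial coupling of mass $1-m$, then*
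$$q(\rho)\le\int\eta\,d\pi+C\omega(m).$$

*Proof.* We may suppose $m>0$. Fix $N\ge1/m$.

(i) *An economical enlargement.* Consider the measures $\sigma^+\ge0$ on $R\cap Q^2$ with $\|\sigma^+\|\le1$, and the measures $0\le\sigma^-\le\pi$. Such pairs form a weak-star compact convex set. Among the pairs for which $\gamma=\pi-\sigma^-+\sigma^+$ is a partial coupling, choose one which maximizes
$$\mathcal J=N(\|\gamma\|-\|\pi\|)-\|\sigma^-\|.$$
Comparison with $\sigma^-=\pi$, $\sigma^+\in\Pi(\rho)$ gives $\|\gamma\|\ge1-1/N$.

For functions $\phi\ge0$ and $\psi\le N$ on $Q$, put $g(x,y)=\phi(x)-\psi(y)$ and
$$\mathcal G=\int\phi\,d(\beta_0-\pi_0)+\int(N-\psi)\,d(\beta_1-\pi_1).$$
For every pair $\sigma^\pm$ we have the identity
$$\mathcal J+\int\phi\,d(\beta_0-\gamma_0)+\int(N-\psi)\,d(\beta_1-\gamma_1)=\mathcal G-\int g\,d\sigma^++\int(g-1)\,d\sigma^-.\tag{4.2}$$
By the minimax theorem [13], $\max\mathcal J$ is the infimum over continuous $\phi,\psi$ of
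$$\mathcal G+\max_{R\cap Q^2}(-g)_++\int(g-1)_+\,d\pi.$$
This expression does not increase if we add its middle term to $\phi$ and then truncate both functions to $[0,N]$. We may therefore require that $0\le\phi,\psi\le N$ and that $g\ge0$ on $R\cap Q^2$.

By Mazur's lemma, suitable convex combinations of a minimizing sequence converge almost everywhere for $\beta_0$ and $\beta_1$. Their pointwise upper limits are Borel functions $\phi,\psi$ which satisfy these requirements everywhere and attain the infimum. For the maximizing pair, (4.2) now gives
$$\phi(x)=\psi(y)\quad\sigma^+\text{-a.e.},\qquad\phi(x)\ge\psi(y)+1\quad\sigma^-\text{-a.e.}\tag{4.3}$$
Integrating $1_{\{\psi(y)\le t\}}-1_{\{\phi(x)\le t\}}$ against $\sigma^--\sigma^+=\pi-\gamma$, we obtain for every $t$
$$\sigma^-\{\psi(y)\le t<\phi(x)\}=(\pi_1-\gamma_1)\{\psi\le t\}+(\gamma_0-\pi_0)\{\phi\le t\}\le2m.\tag{4.4}$$

(ii) *Layers.* By (4.3) and (4.4), each level set of $\psi$ has $\sigma_1^-$-mass at most $2m$. We can therefore choose $-1=t_0<t_1<\dots<t_p=N$ with $p\le2/m$ and
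$$\sigma^-_1\{t_{j-1}<\psi\le t_j\}\le3m.$$
Put $t_j=N$ for $j>p$, and let $i(t)$ be the least $j$ with $t\le t_j$. The number of levels crossed by a pair is $s(x,y)=i(\phi(x))-i(\psi(y))$. By (4.4), $\int(s+1)\,d\sigma^-\le5$.

By Lusin's theorem, $\phi$ is continuous on a compact set $X$ with $\beta_0(Q\setminus X)\le m$. Define the closed sets
$$F(t)=\bigcup\{R(x):x\in X,\ \phi(x)\le t\},\qquad E(t)=\{z:z+K\subset F(t)\}.$$
Since $g\ge0$ on $R\cap Q^2$, we have $\psi\le t$ on $Q\cap(E(t)+K)$.

(iii) *The change in cost.* Glue $\sigma^+$ and $\sigma^-$ along the common part of their second marginals. This gives a measure $\Theta$ on triples $(x,x',y)$ whose $(x,y)$-marginal is at most $\sigma^+$ and whose $(x',y)$-marginal is at most $\sigma^-$. The part of $\sigma^+$ left over has mass $\|(\gamma_1-\pi_1)_+\|\le m$. Discard also the triples with $x$ or $x'$ outside $X$, which have mass at most $2m$. Then
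$$\int\eta\,d\gamma-\int\eta\,d\pi\le Cm+\int[\eta(x,y)-\eta(x',y)]\,d\Theta.$$

For $k=1,2,4,\dots$ and $j\ge1$, let $\Theta_{kj}$ be the part of $\Theta$ on which
$$k\le s(x',y)+1<2k,\qquad(j-1)k<i(\psi(y))\le jk.$$
Then $\sum_j\|\Theta_{kj}\|\le\min(1,5/k)$. On $\Theta_{kj}$, either $i(\psi(y))=(j-1)k+1$ or $\psi(y)\le t_{jk}<\phi(x')$. Hence $\|\Theta_{kj}\|\le5m$. Moreover, almost everywhere for $\Theta_{kj}$,
$$y\notin E(t_{(j-1)k})+K,\qquad Z(x,y)\cup Z(x',y)\subset E(t_{(j+2)k}).$$

The $y$-marginal of $\Theta$ has density at most $\kappa$. For each $k$, apply Hypothesis 2.5(b) and Corollary 3.8 separately to the three residue classes of $j$ modulo $3$. Summing over the dyadic $k$, we find
$$\int\eta\,d\gamma-\int\eta\,d\pi\le Cm+C\omega(5m)\sum_kk^{-1/(n+1)}\le C\omega(m).$$
As $N\to\infty$, a subsequence of the measures $\gamma$ converges to an element of $\Pi(\rho)$. Lower semicontinuity completes the proof. ∎

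An exact supporting hyperplane need not exist, even for bounded densities (compare [6]). The following approximate one takes its place.

**Theorem 4.5.** *Assume Hypothesis 2.5. For $\rho\in\Sigma(Q,\kappa)$ and $0<r\le c$ there are functions $\psi_0,\psi_1$, with Lipschitz constants at most $C\omega(r)/r^2$, such that*
$$\psi_1(y)-\psi_0(x)\le\eta(x,y)\ \text{ on }R,\qquad\int\psi_1\,d\beta_1-\int\psi_0\,d\beta_0\ge q(\rho)-C\omega(r).$$

*Proof.* By Lemma 3.3, $\omega(m)\le C\omega(r)(1+m/r)$. Put $L=C_2\omega(r)/r$ with $C_2$ large, so that in particular $L\ge\sup_R\eta$.

Consider any measure on $Q^2$ with marginals $\beta_0,\beta_1$, and let $m$ be its mass outside $R$. By Lemma 4.1, the integral of $\min(\eta,L)$ with respect to it is at least
$$q(\rho)-C\omega(m)+Lm\ge q(\rho)-C\omega(r).$$
Kantorovich duality for lower semicontinuous costs [14, Theorem 1.3] gives continuous $\phi,\chi$ on $Q$ with
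$$\chi(y)-\phi(x)\le\min(\eta(x,y),L),\qquad\int\chi\,d\beta_1-\int\phi\,d\beta_0\ge q(\rho)-C\omega(r).$$
Normalize so that $\min\phi=0$. On $\mathbb R^n$ put
$$\psi(y)=\min\Big(L,\ \min_{x\in Q}[\phi(x)+\eta(x,y)]\Big),\qquad\underline\psi(y)=\min_{B(y,r)}\psi.$$
These functions are lower semicontinuous with values in $[0,L]$, and $\psi\ge\chi$ on $Q$. We claim that
$$\int_Q(\psi-\underline\psi)\,dy\le C(Lr+\sqrt r)\le C\omega(r).\tag{4.6}$$

Take a ball $B(v_0,2b)\subset K$, and a finite set of nonzero vectors $e$ which comes within $b$ of each point of $v_0-K$. Put $h=r/b\le1$. For each $y\in Q$, one of these vectors satisfies
$$\psi(y+se)\le\underline\psi(y)+C\sqrt s,\qquad h\le s\le1.\tag{4.7}$$
This is trivial if $\underline\psi(y)=L$. Otherwise $\underline\psi(y)=\phi(x)+\eta(x,y')$ with $|y-y'|\le r$. Choose $z$ for $(x,y')$ by Hypothesis 2.5(a), put $v=y'-z$, and take $e$ within $b$ of $v_0-v$. Then
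$$y+se-z=(1-s)v+s[v+e+(y-y')/s]\in K,$$
and (4.7) follows.

Let $Q_e$ be the Borel set of $y\in Q$ satisfying (4.7) for all multiples $s$ of $h$ in $(0,1]$. A progression with step $he$ meets $Q_e$ in points $y_1,\dots,y_p$, listed in order, with $p\le C/r$. At most $C$ of the gaps exceed $|e|$. Using (4.7) and the Cauchy–Schwarz inequality on the other gaps, we get
$$\sum_i[\psi(y_i)-\underline\psi(y_i)]\le L+\sum_{i<p}[\psi(y_{i+1})-\underline\psi(y_i)]\le C(L+r^{-1/2}).$$
The progressions which meet $Q$ are parametrized by a set of volume at most $Cr$. Integration over this set, and summation over $e$, give (4.6).

Finally define
$$\psi_1(y)=\inf_{y'}[\psi(y')+(L/r)|y-y'|],\qquad\psi_0(x)=\sup_{y\in R(x)}[\psi_1(y)-\eta(x,y)].$$
Then $\underline\psi\le\psi_1\le\psi$, and $\psi_0\le\phi$ on $Q$. The Lipschitz bound for $\psi_1$ is clear, and that for $\psi_0$ follows from Hypothesis 2.5(c). Since $\beta_1$ has density at most $\kappa$, (4.6) completes the proof. ∎

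**Theorem 4.8.** *Assume Hypothesis 2.5. For example, let the system be (2.6) and let $\eta$ be Lipschitz on $R$. Then*
$$q(\rho)\le q(\rho')+C\omega(|\rho-\rho'|^{1/2})\qquad\text{for }\rho\in\Sigma(Q,\kappa),\ \rho'\in\Sigma(Q).$$
*In particular $C\omega(\sqrt\epsilon)$ is a modulus of continuity for $q$ on $\Sigma(Q,\kappa)$.*

*Proof.* Put $r=|\rho-\rho'|^{1/2}$. As $q$ is bounded, we may suppose $0<r\le c$. By Theorem 4.5 and (2.4),
$$q(\rho')\ge\int\psi_1\,d\beta_1'-\int\psi_0\,d\beta_0'\ge q(\rho)-C\omega(r)-C\omega(r)r^{-2}|\rho-\rho'|.\qquad∎$$

**Corollary 4.9.** *For a system (2.6), let $\rho\in\Sigma(Q,\kappa)$, $\rho'\in\Sigma(Q)$ and $\pi'\in\Pi(\rho')$. Then some $\pi\in\Pi(\rho)$ satisfies $W(\pi,\pi')\le C\omega(|\rho-\rho'|^{1/2})$.*

*Proof.* By the minimax theorem,
$$\min_{\pi\in\Pi(\rho)}W(\pi,\pi')=\sup_g\ \min_{\pi\in\Pi(\rho)}\int g\,d(\pi-\pi'),$$
where $g$ ranges over the $1$-Lipschitz functions vanishing at a fixed point. Theorem 4.8 applies with each such $g$ in place of $\eta$, with a common constant. ∎

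## 5. Sharpness of the Estimate

For the system $\dot x=u\in K$ with $l(u)=|u-\bar v|$, the cost of joining two points is $|x_1-x_0-(t_1-t_0)\bar v|$. Lewis's hypothesis therefore holds uniformly for $\bar v\in K$.

**Theorem 5.1.** *For each convex body $K\subset\mathbb R^n$, $n\ge2$, there are $Q$, $\kappa$ and $c>0$ with the following property. For every small $\epsilon>0$ there are $\bar v\in K$ and $\rho,\rho'\in\Sigma(Q,\kappa)$ such that, in the above problem,*
$$|\rho-\rho'|\le\epsilon,\qquad q(\rho)-q(\rho')\ge c\,\omega(\sqrt\epsilon).$$
*The two initial measures coincide and also have density at most $\kappa$.*

*Proof.* By Lemma 3.3 it suffices to obtain, for small $r$, a distance at most $Cr^2$ and a difference at least $c\omega(r)$. We build a chain of cells along which the coupling is forced, and then close the chain into a cycle by a small displacement. After a translation, $B(0,10b)\subset K$ for some $b>0$.

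(i) *A cap with a long base.* Take $v,v'$ in a cap of volume at most $r$, with $|v-v'|\ge\omega(r)/2$. Let the whole chord of $K$ through them have length $\lambda|v-v'|$. The function $V=\operatorname{vol}M(\cdot)$ is at most $2r$ at $(v+v')/2$, and $V^{1/n}$ is concave on $K$ by the Brunn–Minkowski inequality. So $V\le2(2\lambda)^nr$ on the chord.

By separation, a hyperplane containing the chord cuts off a cap $\Gamma$ on which the same bound holds. Evaluation at the centroid of $\Gamma$ gives $\operatorname{vol}\Gamma\le C\lambda^nr$. Hence
$$\lambda\omega(r)/2\le\operatorname{diam}\Gamma\le C\lambda^{n/(n+1)}\omega(r),$$
so that $\lambda\le C$ and $\operatorname{vol}\Gamma\le C_3r$.

Regard the base of $\Gamma$ as horizontal, with $\Gamma$ above it, and let $e$ be the upward unit vector. Lower the base until the cap has volume $C_3r$. Let $G$ be the new base and $h$ the height of the cap; $h\to0$ as $r\to0$. Contraction towards a lowest point of $K$ places a half-size copy of each higher section inside $G$. Therefore $\operatorname{diam}G\ge\omega(r)/4$, and $h\operatorname{vol}_{n-1}G$ is comparable to $r$.

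Let $v^*$ be a highest point of $K$. Let $v_*$ be the point $2h$ lower on a segment from $v^*$ to a lowest point. Let the John ellipsoid of $G$ have centre $v^0$ and semi-axes of lengths $a_1\ge\dots\ge a_{n-1}$, so that $a_1\ge c\omega(r)$. Put
$$\bar v=\tfrac12v^0+\tfrac14(v^*+v_*)\in G.$$
Let $|\cdot|_*$ be the norm in which the semi-axes and $v^*-v_*$ are orthonormal. The gauge $p$ of $K-\bar v$ is $4$-Lipschitz in this norm. It satisfies $|w|_*/(2n)\le p(w)\le2|w|_*$ for horizontal $w$, and $p(w)\ge2$ when $w\cdot e\ge2h$.

(ii) *The chain.* In this paragraph lengths are measured by $|\cdot|_*$, and $\Lambda=\Lambda(n)$ is large. Take a horizontal grid of mesh $4\Lambda$ with $\lceil1/a_i\rceil+1$ nodes along the $i$th axis. Traverse it back and forth in rows parallel to the first axis, rounding the corners by quarter circles of radius $\Lambda$. Mark points on this curve at intervals $\frac14$ of arc length. Two marked points within distance $5n$ are joined by an arc of length at most $6n$ and curvature at most $1/\Lambda$.

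Stack $\lfloor b/(2h)\rfloor$ translates of the curve at heights $2h$ apart, traversed in alternate directions. List their marked points as $y_1,\dots,y_N$. Then $N$ is comparable to $1/r$. Put $e_j=y_j-y_{j-1}$, except that $e_j=y_{j+1}-y_j$ at the first point of a layer. Define
$$t_j=1/p(e_j)-\tfrac12\ge\tfrac32,\qquad v_j=\bar v+t_je_j\in G,\qquad x_j=y_j-v_j.$$
Within a layer, $y_{j-1}-x_j=\bar v+(t_j-1)e_j\in K$.

Position each new layer, with first point $y_j$, so that $y_{j-1}-x_j$ lies on the segment from $v_j$ to a lowest point of $K$. Then $|y_j-y_{j-1}|\le Ch$. Taking $x_1=0$, we keep all the points in a fixed bounded set.

For $k>j$ we have
$$p(y_k-x_j-\bar v)\ge1+1/(40n).\tag{5.2}$$
This is clear if $y_k$ is in a later layer or if $|y_k-y_j|_*>5n$. Otherwise $y_k-x_j-\bar v=(t_j+k-j)e_j+O(1/\Lambda)$, and (5.2) follows from $p(e_j)\ge1/(10n)$.

Let $X_j$ and $Y_j$ be the $|\cdot|_*$-balls of radius $\delta$ about $x_j$ and $y_j$. Choose $\delta=\delta(K)<1/(320n)$ so small that their Euclidean radii are at most $b$. Their volumes are comparable to $r$. By (5.2), no point of $X_j$ reaches $Y_k$ when $k>j$. On the other hand, admissible translations carry $X_j$ onto $Y_j$ and, for $j\ge2$, onto $Y_{j-1}$.

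(iii) *Closing the chain.* We choose points $s_1,\dots,s_{J'}$ with $J'\le C$, and put $m=1/(N+J')$. Start at $s_1=-be$. Move horizontally until the horizontal distance from every $y_j$ exceeds $2\operatorname{diam}K$, and then rise to a point $s_J$ at height $2b$. Put
$$s_{J+1}=s_J+v^*+3me.$$
Continue horizontally to a point $s_{J'}$ directly above $y_N$. All steps except the one from $s_J$ have length at most $b$.

Let $S_k$ be the slab about $s_k$ with horizontal radius $b$ and half-thickness $m$. Call it *lower* if $k\le J$ and *upper* otherwise. For small $r$, comparison of heights and horizontal distances shows that a lower slab reaches no $Y_j$ and no upper slab, and that no $X_j$ reaches an upper slab.

Let $\beta_0$ be the sum of uniform measures of mass $m$ on the $X_j$ and the $S_k$. Define $\beta_1$ likewise from the $Y_j$ and the $S_k$. Obtain $\beta_1'$ from $\beta_1$ by lowering the summand on $S_{J+1}$ by $3m$. Put $\rho=\{\beta_1-\beta_0\}$ and $\rho'=\{\beta_1'-\beta_0\}$. All the densities are bounded independently of $r$, and $|\rho-\rho'|\le3m^2\le Cr^2$.

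The assignment $X_j\to Y_j$, $S_k\to S_k$ shows that $\Pi(\rho)\ne\emptyset$. In any element of $\Pi(\rho)$, the mass leaving the lower slabs fills the lower slabs. By induction, each $X_j$ must then go to $Y_j$. Jensen's inequality gives
$$q(\rho)\ge m\sum_j|v_j-\bar v|.$$

For $\rho'$ we may send $X_j\to Y_{j-1}$, $X_1\to S_1$, $S_k\to S_{k+1}$ and $S_{J'}\to Y_N$, where $S_J$ goes to the lowered slab $S_J+v^*$. Each step within a layer saves $m|e_j|$, and a fixed proportion of the steps have $|e_j|=a_1/4$. The slabs and the changes of layer cost at most $Cm$ altogether. Hence
$$q(\rho)-q(\rho')\ge ca_1-Cr\ge c'\omega(r)$$
for small $r$, by Lemma 3.3. ∎

**Corollary 5.3.** *For every system (2.6), the modulus in Corollary 4.9 is best possible for suitable $Q$ and $\kappa$. The map $\Pi$ is Hausdorff continuous on every $\Sigma(Q,\kappa)$ if and only if $K$ is strictly convex.*

*Proof.* Replace $\beta_0$ in Theorem 5.1 by its image under $\Phi^{-1}$, and test the couplings with the Lipschitz function $|y-\Phi x-\bar v|$. The second statement follows because $\omega(0+)=0$ characterizes strict convexity. ∎

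*Remarks.* (i) If $K$ is not strictly convex, a limit point of the vectors $\bar v$ gives a single Lagrangian for which $q$ is discontinuous on the compact set $\Sigma(Q,\kappa)$.

(ii) The density bound cannot be dropped for any $K$. Fix $r$, shrink all the cells and slabs to points, and let the gap $3m$ be replaced by one tending to zero.

(iii) If $K$ is the unit ball, we may take $\bar v$ on the $u_n$-axis. The proof then works with the single Lagrangian $l(u)=|(u_1,\dots,u_{n-1})|$.

## 6. Applications and Extensions

For particular systems the modulus can be computed.

**Theorem 6.1.** *Let $\dot x=Ax+bu$, $u\in[-1,1]$, where $n\ge2$ and the constant pair $(A,b)$ is controllable. Then $\Pi$ is Hölder continuous on $\Sigma(Q,\kappa)$ with exponent $1/(n(n+1))$. So is $q$, provided that $\eta$ is Lipschitz on $R$. If $A$ has real eigenvalues, the exponent for $\Pi$ is best possible for suitable $Q,\kappa$.*

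*Proof.* Put $\gamma(t)=e^{At}b$, so that $K=\{\int_0^1\gamma u\,dt:|u|\le1\}$. Controllability makes $\gamma,\gamma',\dots,\gamma^{(n-1)}$ linearly independent. On intervals of a small fixed length, divided differences then show that for $t_1<\dots<t_n$ the determinant $\det(\gamma(t_1),\dots,\gamma(t_n))$ has constant sign and modulus at least $c\prod_{i<j}(t_j-t_i)$.

Let $v,v'$ lie in a cap, at distance $D$, with controls $u,u'$. The function $w=|u-u'|/2\le1$ has integral at least $cD$ on one such interval. Divide that interval into $2n-1$ pieces with equal integrals, each therefore of length at least $cD$. Let $\xi_1,\dots,\xi_n$ be the integrals of $\gamma w$ over alternate pieces.

The region $M((v+v')/2)$ contains $\sum_i[-1,1]\xi_i$, and by multilinearity $|\det(\xi_1,\dots,\xi_n)|\ge cD^{n(n+1)/2}$. The cap has at least half the volume of this region. Thus
$$\omega(V)\le CV^{2/(n(n+1))},$$
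and Theorem 4.8 and Corollary 4.9 apply.

Now suppose that $A$ has real eigenvalues. In the basis $b,Ab,\dots,A^{n-1}b$ we have $\gamma_k(t)=O(t^{k-1})$. The function $\gamma_n$ has a zero of order $n-1$ at $0$, and has at most $n-1$ real zeros counted with multiplicity. So $\gamma_n(t)\ge ct^{n-1}$ on $[0,1]$.

The cap defined by $\int\gamma_n(1-u)\,dt\le s^n$ has diameter at least $cs$, since $u$ may be altered freely on $[0,cs]$. Splitting the integral at $s$ shows that $\int t^{k-1}(1-u)\,dt\le Cs^k$ on this cap for $1\le k\le n$. Its volume is therefore at most $Cs^{n(n+1)/2}$. Corollary 5.3 completes the proof. ∎

Linearity of the system was used only to verify Hypothesis 2.5. In the next result the reachable sets need not be convex, and $\eta$ need not be Lipschitz.

**Theorem 6.2.** *Let $n\ge2$ and $f=a(x,t)+B(x,t)u$, with $\Omega$ a Euclidean unit ball. Suppose that $a$, $B$ and their first two $x$-derivatives are bounded and continuous, and that $BB^T\ge cI$. Let $l$ be bounded, continuous, convex in $u$, and uniformly Lipschitz in $(x,u)$. Then*
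$$q(\rho)\le q(\rho')+C|\rho-\rho'|^{1/(2n+2)}\qquad\text{for }\rho\in\Sigma(Q,\kappa),\ \rho'\in\Sigma(Q).$$
*The exponent is best possible in this class.*

*Proof.* Appendix II verifies Hypothesis 2.5 with $K$ a ball. Apply Theorem 4.8, and Remark (iii) of Section 5. ∎

## Appendix I: Proof of Lemma 3.3

Let $\Gamma$ be a cap of diameter $D$ and volume at most $V$, and let $0<\epsilon\le1/8$. It suffices to find a cap of diameter at least $c\epsilon D$ and volume at most $C\epsilon^{n+1}V$. We may suppose that $\operatorname{vol}\Gamma>0$.

Choose affine coordinates in which $B(0,1)\subset\Gamma\subset B(0,n)$. Rotate them so that a linear functional of original norm one, with oscillation $D$ on $\Gamma$, depends on $x_1$ alone. A set of $x_1$-width $w$ then has original diameter at least $wD/(2n)$. We may also arrange that
$$\Gamma=K\cap\{a\cdot x\ge-b\},\qquad |a|=1,\quad b\ge1,\quad a=(a_1,0,\dots,0,a_n),\quad a_n\ge0.$$
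In these coordinates we need a cap of volume at most $C\epsilon^{n+1}$ and $x_1$-width at least $\epsilon/2$.

For $|s|\le1$ and $p=(p_2,\dots,p_{n-1})$ put
$$\ell_p(x)=x_n+\sum_{i=2}^{n-1}p_ix_i,\qquad g(s,p)=\max\{\ell_p(x):x\in\Gamma,\ x_1=s\}.$$
The function $g$ is concave in $s$ and convex in $p$, and $|g|\le C$ for $|p_i|\le1$. On the box $|s|\le1/8$, $|p_i|\le1/(2n^2)$, each of its second differences with step $\epsilon$ in a coordinate direction therefore has mean modulus at most $C\epsilon^2$. Fix $(s,p)$ in this box at which all of them are at most $C\epsilon^2$ in modulus.

Let $v$ be the midpoint of maximizers for $g(s-\epsilon,p)$ and $g(s+\epsilon,p)$. Then $\ell_p(v)\ge g(s,p)-C\epsilon^2$, and $M(v)$ has $x_1$-width $w\ge2\epsilon$. Also $\ell_p(v)\ge\frac12$, which gives $v_n\ge0$ and $a\cdot v\ge-\frac18$.

For $\xi\in M(v)$, one of $v\pm\xi$ lies in $\Gamma$, so $|\xi|\le2n$. With $\zeta=\xi/(4n)$, both points $v\pm\zeta$ then lie in $\Gamma$. If $\xi_1=0$, it follows that $|\ell_p(\zeta)|\le C\epsilon^2$ and that, for $2\le i\le n-1$,
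$$2\ell_p(v)+2\epsilon|\zeta_i|\le g(s,p+\epsilon e_i)+g(s,p-\epsilon e_i)\le2g(s,p)+C\epsilon^2.$$
Hence $|\zeta_i|\le C\epsilon$. The central section $M(v)\cap\{\xi_1=0\}$ thus has volume at most $C\epsilon^n$. It is the largest of the parallel sections, so $\operatorname{vol}M(v)\le Cw\epsilon^n$.

By [12], some cap containing $v$ has volume at most $Cw\epsilon^n$. Its $x_1$-width is at least $w/2$. Reduce its height by the factor $t=\epsilon/w$. The new cap contains a copy of the old one scaled by $t$, and has at most $nt$ times its volume. It is the required cap. ∎

## Appendix II: Hypothesis 2.5 for the Systems of Theorem 6.2

Interior balls for reachable sets are well known [15]. We need to relate their centres to the cost. By convexity, ordinary controls suffice, $R$ is closed and $\eta$ is lower semicontinuous. Property (c) follows by using the same control from $x'$. In this appendix $\|\cdot\|$ is the $L^2$ norm.

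(i) *The linearized reachable set.* Fix $(x,y)\in R$ and an optimal control $u$. Let $\Phi(1,t)$ be the transition matrix of the linearized equation, and put $\Lambda(t)=\Phi(1,t)B(x(t),t)$. Then $c|p|\le|\Lambda^Tp|\le C|p|$. The endpoint produced from $x$ by another control $w$ is
$$y+\int_0^1\Lambda(w-u)\,dt+O(\|w-u\|^2).\tag{A1}$$
The integrals in (A1) fill a compact convex set $G\ni0$, with support function
$$\sigma(p)=\int_0^1(|\Lambda^Tp|-\Lambda^Tp\cdot u)\,dt.$$
The ellipsoids $\Lambda(t)\Omega$ have semi-axes between fixed positive bounds. Hence $\sigma-c_1|\cdot|$ is convex for a fixed $c_1>0$, and $B(0,c_1)$ is a Minkowski summand of $G$.

Let $p$ minimize $\sigma$ on the unit sphere. Put $\delta=\sigma(p)$ and $\delta'=\min(\delta,c_1)$, so that $\delta\le C\delta'$. The ball $B(0,\delta)$ lies in $G$ and touches its boundary at $\delta p$, with normal $p$. Therefore
$$B((\delta'-c_1)p,\,c_1)\subset G.\tag{A2}$$

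Put $u_p=\Lambda^Tp/|\Lambda^Tp|$. Since $1-u_p\cdot w\ge|w-u_p|^2/2$, a control $w$ producing $k\in G$ satisfies
$$\|w-u_p\|^2\le C(\delta+|k|).\tag{A3}$$
In particular $\|u-u_p\|^2\le C\delta$.

Each $k\in G$ is produced by some $w$ with $\|w-u\|^2\le C|k|$. For $|k|\ge\delta$ this follows from (A3). For $0<|k|<\delta$, take a control producing $\delta k/|k|$ and form the appropriate convex combination with $u$.

(ii) *Removal of the remainder.* For such $w\ne u$ put $d=w-u$. If $0<\lambda\le\frac12$, then $|u+\lambda d|\le1-\lambda|d|^2/4$. For a small fixed $c_2$ and all $\xi\in B(0,1)$, the function
$$w_\xi=u+\lambda d+c_2\lambda|d|^2\Lambda^T(\Lambda\Lambda^T)^{-1}\xi$$
is therefore a control, and $|w_\xi-u|\le2\lambda|d|$. By (A1) its endpoint is
$$y+\lambda k+c_2\lambda\|d\|^2\xi+O(\lambda^2\|d\|^2).$$
Fix $\lambda$ so small that the remainder is at most $c_2\lambda\|d\|^2$. Brouwer's theorem gives a $\xi$ for which the endpoint is exactly $y+\lambda k$. Thus
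$$y+\lambda G\subset R(x),\qquad\eta(x,y+\lambda k)\le\eta(x,y)+C|k|^{1/2}.\tag{A4}$$

Put $r_0=\lambda c_1$, $h=\lambda\delta'$ and $z=y-(r_0-h)p$. By (A2), $y\in B(z,r_0)\subset y+\lambda G$. Take $K=B(0,r_0/2)$. Then $Z(x,y)$ contains the set $B(y,r_0/2)\cap B(z,r_0/2)$, which contains $(y+z)/2$ and has diameter at least $\sqrt{r_0h}$. Property (a) follows from (A4), with centre $(y+z)/2$.

(iii) *Comparison of two trajectories.* The costate $P(t)=\Phi(1,t)^Tp$ satisfies
$$\dot P=-f_x^TP,\qquad P(1)=p,\qquad u_p=B^TP/|B^TP|.$$
Let primes denote the corresponding objects for $(x',y)\in R$. At almost every time,
$$|u-u'|\le C(|x(t)-x'(t)|+|P-P'|)+|u-u_p|+|u'-u'_{p'}|.$$
Apply Gronwall's inequality to the state and costate equations, backwards from the common endpoint $y$. With (A3) this gives
$$\sup_t|x(t)-x'(t)|+\|u-u'\|\le C(|p-p'|+\sqrt h+\sqrt{h'}).$$
Finally, $r_0|p-p'|\le|z-z'|+h+h'$ and $l$ is Lipschitz. Hence
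$$|\eta(x,y)-\eta(x',y)|\le C(|z-z'|+\sqrt h+\sqrt{h'})\le C\operatorname{diam}(Z(x,y)\cup Z(x',y)).$$
This is property (b). ∎

## References

1. R. M. Lewis, A supporting hyperplane derivation of the Hamilton–Jacobi–Bellman equation of dynamic programming, *J. Math. Anal. Appl.* **75** (1980), 41–57.
2. L. C. Young, "Lectures on the Calculus of Variations and Optimal Control Theory," Saunders, Philadelphia, 1969.
3. J. Bertrand, A. Pratelli, and M. Puel, Kantorovich potentials and continuity of total cost for relativistic cost functions, *J. Math. Pures Appl.* **110** (2018), 93–122.
4. J. Louet, A. Pratelli, and F. Zeisler, On the continuity of the total cost in the mass transport problem with relativistic cost functions, arXiv:1612.06229.
5. F. Cavalletti and A. Mondino, Optimal transport in Lorentzian synthetic spaces, synthetic timelike Ricci curvature lower bounds and applications, arXiv:2004.08934.
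6. M. Kell and S. Suhr, On the existence of dual solutions for Lorentzian cost functions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **37** (2020), 343–372.
7. N. Gigli, Optimal maps in non branching spaces with Ricci curvature bounded from below, *Geom. Funct. Anal.* **22** (2012), 990–999.
8. F. Cavalletti and M. Huesmann, Existence and uniqueness of optimal transport maps, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **32** (2015), 1367–1377.
9. J. E. Hopcroft and R. M. Karp, An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs, *SIAM J. Comput.* **2** (1973), 225–231.
10. R. M. Lewis and R. B. Vinter, New representation theorems for consistent flows, *Proc. London Math. Soc.* (3) **40** (1980).
11. F. H. Clarke and R. B. Vinter, Local optimality conditions and Lipschitzian solutions to the Hamilton–Jacobi equation, *SIAM J. Control Optim.* **21** (1983), 856–870.
12. I. Bárány and D. G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika* **35** (1988), 274–291.
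13. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
14. C. Villani, "Topics in Optimal Transportation," Amer. Math. Soc., Providence, R.I., 2003.
15. P. Cannarsa and H. Frankowska, Interior sphere property of attainable sets and time optimal control problems, *ESAIM Control Optim. Calc. Var.* **12** (2006), 350–370.
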